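# Minimax Regret and a Sharp Budget Threshold for Contamination-Aware Experiments on Networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

We consider a decision maker (DM) who treats the nodes of a network one at a time, learns how treatment effects vary with $k$ covariates, and then deploys treatment to at most $D$ nodes. Treatments spill over to neighbors, and at most $\bar C$ distinct nodes may be exposed while she experiments. The model is due to Erturk and Turkel (*Contamination-Aware Experiments on Networks*). They state a regret bound in terms of the trace of an inverse Gram matrix, and choose experiments greedily to reduce that trace. We ask how small any strategy can make the regret, in the worst case over networks and covariates.

We assume that effects are bounded by one, the baseline coefficients are known, and each exposed node yields one noisy reading. Let $M$ bound the sum of the degrees, and put $n=\bar C/k$ and $m=M/k$. Fix $\eta\in(0,1)$. For unit noise, $D\ge\bar C$ and $n$ above a constant, the minimax regret is as follows, up to factors depending only on $\eta$.

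| Budget per coefficient | Minimax regret divided by $M$ |
|---|---|
| $n\le(1-\eta)\,m^{1/2}$ | $n^{-1/3}$ |
| $(1+\eta)\,m^{1/2}\le n\le m^{5/7}$ | $n^{-2/5}$ |
| $m^{5/7}\le n\le m^{7/9}$ | $m^{1/4}n^{-3/4}$ |
| $m^{7/9}\le n\le m$ | $m^{-1/3}$ |

Although the model is linear, every rate is polynomially slower than $n^{-1/2}$. The rate also jumps: when the budget crosses $\sqrt{kM}$, with leading constant exactly one, the regret falls by a factor of order $m^{1/30}$. Theorem 1 covers all noise levels between zero and one. The lower bounds apply to all adaptive strategies, and the upper bounds come from a polynomial-time design that never looks at outcomes. We also give networks on which the greedy rule has regret of order $M$.

Earlier work uses other resource constraints. Viviano (arXiv:1906.10258) obtains square-root regret rates for targeting under bounded degrees. Wang, Bastani, Bastani and Ren (arXiv:2605.27794) and Ananth (arXiv:2610.32735) prove regret lower bounds in other interference models. Kandiros, Harshaw and Sävje (arXiv:2608.04909) study minimax estimation on networks and, like us, discard troublesome units to trade bias for variance. Karwa and Airoldi (arXiv:2611.08560) give minimax estimation rates under a budget on treated units. To our knowledge, minimax regret under a budget on *exposed* units has not been determined before.

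## 2 Model

The network is undirected and has self-edges. Write $N[i]$ for the neighborhood of $i$, including $i$, and $d_i=|N[i]|$. For a set $S$, let $N[S]=\bigcup_{j\in S}N[j]$. The *volume* of the network is $\sum_i d_i$.

Node $i$ has covariates $x_i\in\mathbb R^k$ and effect $\theta_i=\Gamma^Tx_i$, with $|\theta_i|\le1$. Its outcome is $\beta^Tx_i+\theta_ie_{it}+\epsilon_i$, where $e_{it}$ is the fraction of $N[i]$ treated in period $t$ and the $\epsilon_i$ are independent $N(0,\sigma^2)$ variables. The DM knows the network, the covariates, $\beta$ and $\sigma$.

In each period she treats one node $j$ and observes the outcomes on $N[j]$. As in Erturk and Turkel, the noise is attached to the node. Since a positive exposure always equals $1/d_i$, all observations of an exposed node give the same reading,
$$y_i=\theta_i/d_i+\epsilon_i .$$
If she could also observe unexposed outcomes, differencing would remove the noise. That variant is the case $\sigma=0$.

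A strategy may be adaptive and randomized, and may use any number of periods. Its set $S$ of treated nodes must always satisfy $|N[S]|\le\bar C$. It ends by choosing $\hat\pi$ among the policies $\pi$ with $0\le\pi_j\le1$ and $\sum_j\pi_j\le D$. A policy has value
$$V(\pi)=\sum_i\theta_ie_i(\pi),\qquad e_i(\pi)=\frac1{d_i}\sum_{j\in N[i]}\pi_j,$$
and the regret is $R=\max_\pi V(\pi)-V(\hat\pi)$. Define
$$R^*=\sup_{\text{network, covariates}}\ \inf_{\text{strategy}}\ \sup_{\Gamma:\ \max_i|\theta_i|\le1}\ \mathbb E R,$$
where the networks have volume at most $M$.

We keep $n=\bar C/k$ and $m=M/k$, and put $h=m/n$ and $\delta=\eta/12$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $\eta$.

## 3 Regret Analysis

**Theorem 1.** *For every $\eta\in(0,1)$ there is $n_0$ such that the following holds for all $k\ge1$, $\sigma\in[0,1]$ and $n_0\le n\le m$.*

*(a) If $\bar C\le(1-\eta)\sqrt{kM}$, put*
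$$\varphi=\max\{(\sigma^2/n)^{1/3},\ 1/n\}.$$

*(b) If $\bar C\ge(1+\eta)\sqrt{kM}$, put $\varphi=\max\{\varphi_1,\varphi_2\}$, where*
$$\varphi_1=\min\{(\sigma^2/n)^{2/5},\ \sigma h^{1/4}n^{-1/2}\},\qquad \varphi_2=\min\{(\sigma^2/m)^{1/3},\ \sigma\}.$$

*In both cases $R^*\lesssim M\varphi$ for every $D$, and a non-adaptive design computable in expected polynomial time attains this bound. If $\varphi>0$ and $D\ge k/\varphi$, then also $R^*\gtrsim M\varphi$.*

The condition $D\ge\bar C$ suffices for the lower bound in case (a), and in both cases when $\sigma=1$. This gives the table. For $\sigma=0$ and $D\ge\bar C$, the regret is of order $kM/\bar C$ below the threshold and is zero above it.

The cube root has a simple source. A node of degree $\tau$ reveals its effect with variance $\sigma^2\tau^2$, and exposing it may cost $\tau$. That cost can be forced by surrounding it with hubs that are too large to treat. Above the threshold, the DM can afford to contaminate the obstructing hubs, and she pays for each only once. The next bound shows that the cube-root term involves only the hubs' volume.

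**Theorem 2.** *Let $2\le n\le m$ and $\sigma\in[0,1]$. Fix a network of volume at most $M$, and put $M_{\rm hub}=\sum_{j:\,d_j>n/2}d_j$. For all covariates and all $D$, a non-adaptive polynomial-time design has*
$$\mathbb ER\lesssim M_{\rm hub}\max\{(\sigma^2/n)^{1/3},1/n\}+M\big(\sigma n^{-1/2}+(\sigma^2/m)^{1/3}\big),$$
*with an absolute constant.*

Since $M_{\rm hub}\le M$, this implies the upper bound in Theorem 1(a). It also restores the rate $Mn^{-1/2}$ when $\sum_id_i^{7/6}=O(M)$ and $n\le m^{2/3}$.

The upper bounds rest on a priced local search and a rent-or-buy inequality. The lower bounds apply Assouad's method to three families of networks.

### 3.1 Proposed Algorithm and Upper Bounds

Our algorithm is a variant of Fedorov's exchange method. The idea of turning local optimality of a determinant into leverage bounds appears in Madan, Singh, Tantipongpipat and Xie (COLT 2019) and in Bhaskara, Mahabadi and Vakilian (arXiv:2310.00175). We apply it to overlapping sets with prices.

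The input is a set $K$ of nodes whose effects we will estimate, a seed set $U_0\subseteq K$, and an indexed family $\mathcal Z$ of subsets covering $K$, with prices $p(Z)>0$. Work in the span of $\{x_i:i\in K\}$. Put $z_i=x_i/d_i$ and $B(U)=\sum_{i\in U}z_iz_i^T$. A subfamily $\mathcal S$ determines the set $U=U_0\cup\bigcup_{Z\in\mathcal S}Z$.

> **Algorithm 1 (Priced local search).** Start with $\mathcal S=\mathcal Z$. While possible, make one of these moves:
>
> - Drop $Z\in\mathcal S$ if this divides $\det B(U)$ by less than $1+p(Z)$.
> - Add $Z\notin\mathcal S$ if this multiplies $\det B(U)$ by more than $(1+p(Z))^3$.
>
> Return $\mathcal S$ and $U$.

The determinant stays positive. For the final $U$, put $\ell_i=z_i^TB(U)^{-1}z_i$.

**Lemma 1.** *The algorithm stops within $2\sum_Zp(Z)/\log(1+\min_Z p(Z))$ moves. Its output satisfies:*

*(i) $\sum_{i\in U}\ell_i\le k$, and $\ell_i\le1$ for $i\in U$;*

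*(ii) $\sum_{i\in Z\setminus U}\ell_i\le(1+p(Z))^3-1$ for every $Z\in\mathcal Z$;*

*(iii) $\sum_{Z\in\mathcal S}p(Z)/(1+p(Z))\le k$.*

*Proof.* A move on $Z$ multiplies $\det B(U)/\prod_{Z'\in\mathcal S}(1+p(Z'))^2$ by more than $1+p(Z)$. This quantity starts at no less than $e^{-2\sum p(Z)}\det B(K)$ and never exceeds $\det B(K)$. This bounds the number of moves.

Part (i) follows from $\sum_{i\in U}z_iz_i^T=B(U)$. For $P\succeq0$ we have $\det(I+P)\ge1+\operatorname{tr}P$. Hence adding $Z$ multiplies the determinant by at least $1+\sum_{i\in Z\setminus U}\ell_i$, which gives (ii).

For $Z\in\mathcal S$, let $Z^\circ$ be the nodes that leave $U$ when $Z$ is dropped. For $0\preceq P\preceq I$ we have $\det(I-P)\ge1-\operatorname{tr}P$. Since $Z$ cannot be dropped,
$$1-\sum_{i\in Z^\circ}\ell_i\le\frac1{1+p(Z)}.$$
The sets $Z^\circ$ are disjoint, so summing and using (i) gives (iii). ∎

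In both applications below, prices lie in $[1/b,1/\delta]$ and sum to $O(M/b)$, for some $b\ge1$. Thus the algorithm makes $O(M)$ moves, and the bound in (ii) is $O(p(Z))$.

The DM exposes $U$ and computes $\hat\Gamma$ by least squares from the readings on $U$. She sets $\hat\theta_i=\hat\Gamma^Tx_i$ on $K$ and $\hat\theta_i=0$ elsewhere, and maximizes the estimated value. Exposures lie in $[0,1]$, so $R\le\sum_i|\hat\theta_i-\theta_i|$. For $i\in K$ the error is centered with variance $\sigma^2d_i^2\ell_i$. Therefore
$$\mathbb ER\le|K^c|+\sigma\sum_{i\in U}d_i\sqrt{\ell_i}+\sigma\sum_{i\in K\setminus U}d_i\sqrt{\ell_i}.\tag{1}$$
If all degrees in $K$ are at most $u$, then (i) and Cauchy–Schwarz give
$$\sum_{i\in U}d_i\sqrt{\ell_i}\le M\min\{1,\sqrt{u/m}\}.\tag{2}$$
When $\sigma=0$, we read $1/\sigma$ as infinity, and the last two terms of (1) vanish.

*Proof of Theorem 2.* Put $b=n/2$. Call $i$ *shielded* if more than half the nodes of $N[i]$ have degree above $b$. Counting edges, the degrees of the shielded nodes sum to at most $2M_{\rm hub}$. Set
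$$u_1=\min\{b,(b/\sigma^2)^{1/3}\},\qquad u_2=(m/\sigma^2)^{1/3}\ge u_1.$$
Let $K$ consist of the shielded nodes of degree at most $u_1$ and the unshielded nodes of degree at most $u_2$. Then $|K^c|\le2M_{\rm hub}/u_1+M/u_2$.

Take $U_0=\emptyset$. For each $j$ with $d_j\le b$, put $Z_j=N[j]\cap K$ in $\mathcal Z$ at price $d_j/b$. These sets cover $K$. Treat $j$ whenever $Z_j\in\mathcal S$. Prices are at most one, so by (iii) this exposes at most $2bk=\bar C$ nodes.

By (2), the second term of (1) is at most $M/u_2$. A shielded node $i\in K\setminus U$ belongs to $Z_i$, so $\ell_i\lesssim u_1/b$. Such nodes contribute at most a constant times
$$\sigma M_{\rm hub}\sqrt{u_1/b}\le M_{\rm hub}/u_1.$$
An unshielded node $i\in K\setminus U$ belongs to at least $d_i/2$ sets. Summing (ii) over $\mathcal Z$ gives $\sum d_i\ell_i\lesssim M/b$ over these nodes. By Cauchy–Schwarz they contribute $O(\sigma M/\sqrt b)$. ∎

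Above the threshold, the DM chooses between treating a hub and paying to contaminate it. The following inequality locates the threshold.

**Lemma 2.** *For any $s_1,\dots,s_r>0$ there is $s>0$ such that*
$$\sum_{t:\,s_t<s}s_t+\#\{i:d_i\ge s\}\le\sqrt{rM}.$$

*Proof.* The case $r=0$ is trivial. Otherwise put $E=\sqrt{rM}$ and suppose that every $s$ fails. Taking $s$ large shows that $\sum_ts_t>E$. Choose $0\le s'_t\le s_t$ with $\sum_ts'_t=E$, filling the smallest $s_t$ first. Then for all $s>0$,
$$\#\{i:d_i\ge s\}\ge\Big(E-\sum_{t:\,s_t<s}s_t\Big)_+=\sum_{t:\,s_t\ge s}s'_t,$$
and the inequality is strict for $s\le\min_ts_t$. Integrating over $s$ gives
$$M>\sum_ts_ts'_t\ge\sum_t(s'_t)^2\ge E^2/r=M,$$
a contradiction. ∎

*Proof of the upper bound in Theorem 1(b).* Here $1\le h\le n$ and $\sqrt{kM}\le(1-6\delta)\bar C$. Put $b=\delta n$, $u=1/\varphi$ and $K=\{i:d_i\le u\}$.

**The family.** Each $i\in K$ lists the $f_i=\lceil\delta\sqrt{\min(d_i,h)}\rceil$ nodes of least degree in $N[i]$, breaking ties arbitrarily. Give $i$ the weight $f_i-1$. Then $f_i-1\le b$ and $\sum_if_i(f_i-1)\le M$.

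Let $Z_j\subseteq N[j]$ be the set of nodes that list $j$, and let $w_j$ be its total weight. Thus $\sum_jw_j\le M$.

- If $d_j\le b$, put $Z_j$ in $\mathcal Z$ at price $d_j/b$.
- If $d_j>b$, split $Z_j$ greedily into at most $1+2w_j/b$ *cells* of weight at most $b$. Put each cell in $\mathcal Z$ at price $1/\delta$.

At most $M/b$ nodes have degree above $b$, so the prices sum to $O(M/b)$. Each $i\in K$ belongs to exactly $f_i$ members of $\mathcal Z$. Hence (ii) gives
$$\sum_{i\in K\setminus U}f_i\ell_i\lesssim M/n.\tag{3}$$

**The seed.** Include each node in a set $S_0$ independently with probability $\rho=\delta/(3h)$. Then $\mathbb E|N[S_0]|\le\rho M=\delta\bar C/3$, and $i\notin N[S_0]$ has probability at most $e^{-\rho d_i}$. Consequently,
$$\mathbb E\sum_{i\in K\setminus N[S_0]}\frac{d_i^2}{f_i}\le\frac1\delta\sum_id_i\Big(\sqrt{d_i}+\frac{d_i}{\sqrt h}\Big)e^{-\rho d_i}\lesssim M\sqrt h .$$
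By Markov's inequality, with probability at least $1/3$ we have both $|N[S_0]|\le\delta\bar C$ and a sum of order at most $M\sqrt h$. Resample until this happens, and set $U_0=K\cap N[S_0]$.

If $u\le h$, then $d_i^2/f_i\le d_i\sqrt u/\delta$ for all $i\in K$. So in either case
$$\sum_{i\in K\setminus U}d_i^2/f_i\lesssim M\sqrt{\min(u,h)}.\tag{4}$$

**The cost.** Run Algorithm 1. Treat $S_0$, and treat each $j$ with $d_j\le b$ whose set was selected. By (iii), these treatments expose at most $\delta\bar C+2bk=3\delta\bar C$ nodes.

Also by (iii), the number $r$ of selected cells is at most $(1+\delta)k$. If the $t$-th cell comes from $Z_j$, put $s_t=d_j$. Take $s$ from Lemma 2. If $s_t<s$, expose the cell by treating $j$. Otherwise, treat every node of the cell.

Consider a node $i$ in a cell of the second kind. Any node of $N[i]$ with degree below $s$ has smaller degree than $j$, so it is on the list of $i$ and differs from $j$. There are at most $f_i-1$ such nodes. Each cell of this kind therefore exposes at most $b$ nodes outside the common set of nodes with degree at least $s$. All the cells together expose at most
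$$\sqrt{rM}+rb\le\sqrt{kM}+3\delta\bar C$$
nodes. The total cost is at most $\sqrt{kM}+6\delta\bar C\le\bar C$.

**The regret.** The first term of (1) is at most $M/u=M\varphi$. Since $u\le1/\varphi_2$, (2) bounds the second by $M\varphi_2$. By (3), (4) and Cauchy–Schwarz, the third is at most a constant times
$$\sigma M\min(u,h)^{1/4}n^{-1/2}.$$
If $\varphi_1=\sigma h^{1/4}n^{-1/2}$, this is at most $M\varphi_1$. Otherwise $u\le(n/\sigma^2)^{2/5}$, which gives the same bound. ∎

### 3.2 Hard Networks and Lower Bounds

Put $L=(1+\delta)n$. A *block* with parameters $(Q,d,\tau,r)$ is a network of volume at most $m$ with these properties:

1. It has $Q$ *informative* nodes, all of degree $d$, and $\tau$ other nodes, called *relays*, each adjacent to every informative node.
2. The neighborhood of any non-relay contains at most $Q/(1+\delta)$ informative nodes.
3. Whenever $|N[S]|\le L$, the set $N[S]$ contains at most $r$ informative nodes.

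**Lemma 3.** *If such a block exists and $D\ge k\tau$, then*
$$R^*\gtrsim kQ\tau\min\{1/d,\ \sigma/\sqrt r\},$$
*where the minimum is $1/d$ if $r=0$.*

*Proof.* Take $k$ disjoint copies of the block. The informative nodes of copy $g$ have the $g$-th unit vector as covariate, and all other covariates are zero. Let $\Gamma=\gamma\omega$, where $\omega$ is uniform on $\{\pm1\}^k$ and $\gamma=\min\{1,\sigma d/\sqrt r\}$. Take $\gamma=1$ if $r=0$. We may assume $\gamma>0$. Put $\kappa=\delta/(1+\delta)$ and $v=\gamma Q/d$.

In $V(\pi)$, a relay of copy $g$ has coefficient $\omega_gv$. Every non-relay has a coefficient of absolute value at most $(1-\kappa)v$. Given $\hat\pi$, raise the positive relays to one and lower the negative relays to zero. Remove from the non-relays as much mass as was added, or all their mass if they have less. The resulting policy is feasible because $D\ge k\tau$. Comparing its value with that of $\hat\pi$ gives
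$$R\ge\kappa v\sum_g\ \sum_{j\text{ a relay of copy }g}\big|\hat\pi_j-\mathbf 1(\omega_g=1)\big|.\tag{5}$$

The DM's choices depend on $\omega$ only through past readings, so the posterior of $\omega$ is a product over copies. Call a copy *lightly used* if at most $L$ of its nodes are exposed at the end. The budget forces at least $\kappa k$ copies to be lightly used. If $r=0$, the posterior on each of them is uniform.

Suppose $r>0$. We may generate the noises of the informative nodes of copy $g$, in order of first exposure, from an independent $N(0,\sigma^2)$ sequence $\epsilon_{g,1},\epsilon_{g,2},\dots$. Put
$$W_g=\max_{t\le r}|\epsilon_{g,1}+\dots+\epsilon_{g,t}|.$$
The posterior log-odds of $\omega_g$ equal $2\gamma/(\sigma^2d)$ times the sum of the informative readings in that copy. For a lightly used copy, their absolute value is therefore at most $2+2W_g/(\sigma\sqrt r)$. Kolmogorov's maximal inequality gives $\mathbb P(W_g>\sigma\sqrt{2r/\kappa})\le\kappa/2$.

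Thus, in expectation, at least $\kappa k/2$ copies have log-odds bounded by a constant. For such a copy, every term in (5) has posterior mean bounded below by a positive constant. Hence $\mathbb ER\gtrsim k\tau v$. ∎

Every block below has $Q\tau\asymp m$ and $\tau\le1/\varphi$, so $D\ge k/\varphi$ suffices. Blocks contain only the stated edges and self-edges. We take $n_0$ sufficiently large throughout.

*Proof of the lower bound in Theorem 1(a).* Here
$$m\ge(1+24\delta)n^2\ge(1+6\delta)(1+3\delta)^2n^2.\tag{6}$$
Let $s$ be the least odd integer with $s\ge(1+2\delta)n$, so that $L<s\le(1+3\delta)n$. Put $\tau=\lfloor\delta/\varphi\rfloor$. Then $\lfloor\delta n^{1/3}\rfloor\le\tau\le\delta n$ and $\tau\asymp1/\varphi$.

**Case $\sigma\le1/n$.** Here $\varphi=1/n$. Place $Q=\lfloor m/(s+3\tau)\rfloor$ informative nodes on a cycle, and join each to the $(s-1)/2$ nearest nodes on either side. Add $\tau$ relays. The volume is $Q(s+2\tau)+\tau\le m$. By (6), $Q\ge(1+\delta)s$, which gives property 2. Every degree exceeds $L$, so we may take $r=0$. Since $d=s+\tau\asymp n$, Lemma 3 gives $R^*\gtrsim M/n$.

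**Case $\sigma>1/n$.** Here $\varphi^3=\sigma^2/n$. A *module* consists of a clique of $s$ *shields* and $q=\lfloor\delta s^2/\tau\rfloor\ge s$ informative nodes, each joined to $\tau$ shields. With $A=2+12/\delta$, we require two properties:

- No shield is adjacent to more than $q/2$ informative nodes.
- For every set $W$ of at most $L$ shields, at most $A|W|/\tau$ informative nodes have all their shields in $W$.

To see that a module exists, choose the $\tau$-sets independently and uniformly. Since $\tau/s\le1/9$, the first property fails with probability at most $s\,2^q9^{-q/2}<1/2$.

For the second, fix an integer $1\le w\le L$ and put $\rho=w/s\le e^{-\delta/2}$ and $t=\lceil Aw/\tau\rceil$. For large $n$ we have $q\rho^{\tau/2}\le s^2e^{-\delta\tau/4}\le1$. The probability that some $w$ shields contain $t$ of the chosen sets is therefore at most
$$(e/\rho)^w(q\rho^\tau)^t\le\big(e\rho^{A/2-1}\big)^w\le e^{-2w}.$$
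These probabilities sum to less than $1/6$, so a module exists.

Form the block from $\lfloor m/((1+6\delta)s^2)\rfloor$ modules and $\tau$ relays. By (6) there is at least one module. Each accounts for volume at most $s^2+6q\tau\le(1+6\delta)s^2$, including the relays' edges. Thus the volume is at most $m$, $Q\tau\asymp m$ and $d=2\tau+1$.

Shields and relays have degree above $L$. If $|N[S]|\le L$, then $S$ therefore consists of informative nodes, and these are the only informative nodes exposed. Summing the second property over modules shows that we may take $r=AL/\tau$. Lemma 3 gives
$$R^*\gtrsim M\min\{1/\tau,\ \sigma\sqrt{\tau/n}\}\asymp M\varphi.\qquad∎$$

*Proof of the lower bound in Theorem 1(b).* Let $\sigma>0$. For an integer $1\le\tau\le m/8$, put $a=\lfloor\sqrt\tau\rfloor$ and $Q=\lfloor m/(4\tau)\rfloor\ge2$. Take $Q$ disjoint cliques of size $a$, with one informative node in each, and add $\tau$ relays. The volume is $Qa^2+2Q\tau+\tau\le m$, and $d=\tau+a\le2\tau$. Every non-relay has exactly one informative node in its neighborhood. For any $r$ satisfying property 3, Lemma 3 gives
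$$R^*\gtrsim M\min\{1/\tau,\ \sigma/\sqrt r\}.\tag{7}$$

If $\varphi=\varphi_2$, choose $\tau=\lfloor\min\{(m/\sigma^2)^{1/3},m/8\}\rfloor$ and $r=Q$. Then $1/\tau\ge\varphi_2$ and $\sigma/\sqrt r\ge\sigma\sqrt{\tau/m}\gtrsim\varphi_2$, as required.

Otherwise $\varphi=\varphi_1>\varphi_2$. This forces $h\ge8$, since $h<8$ would give $\varphi_1\le8^{3/4}\sigma/\sqrt m<\varphi_2$ for large $m$. Choose
$$\tau=\lfloor\min\{(n/\sigma^2)^{2/5},\ h/8\}\rfloor.$$
Relays now have degree $Q+1>2n\ge L$. Any other treatment that exposes an informative node exposes its whole clique. We may therefore take $r=L/a\lesssim n/\sqrt\tau$. Then $1/\tau\ge\varphi_1$ and $\sigma/\sqrt r\gtrsim\sigma\tau^{1/4}n^{-1/2}\gtrsim\varphi_1$, so (7) completes the proof. ∎

Adding isolated nodes with zero covariates does not affect these arguments. At the price of doubling the volume, all the examples can be given average degree at most two.

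### 3.3 Comparison with the Greedy Rule

The rule of Erturk and Turkel maximizes the decrease in $\operatorname{tr}(X_sX_s^T)^{-1}$ per newly exposed node, where $X_s$ holds the exposed covariates. This trace is undefined at the start, so we add $\lambda I$ to the Gram matrix for an arbitrary $\lambda>0$. The trace ignores the dilution of effects by degree, and this can prevent learning altogether.

**Proposition 1.** *Let $k=\sigma=D=1$, let $M$ be sufficiently large, and let $\bar C$ be an integer with $10\le\bar C\le M^{2/3}$. On some network of volume at most $M$, the greedy rule reaches trace $O(1/\bar C)$, yet every policy based on its readings has worst-case expected regret of order $M$.*

*Proof.* Take a star with $\lfloor M/8\rfloor$ leaves of covariate $1/2$. Add $\bar C$ decoys of covariate $1$, each with a private pendant node. Join all decoys to the same $\tau=\lfloor M/(14\bar C)\rfloor$ hubs. All other covariates are zero. The volume is at most $M$.

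The hubs and the star's center are too large to treat. Treating an unexposed decoy is always worse than treating its pendant node. Let $t$ be $\lambda$ plus the current sum of squared exposed covariates. An unused pendant node scores $1/(t(2t+2))$, while a star leaf scores at most $1/(t(4t+1))$. Once $t>1/2$, the pendant node wins whenever two units of budget remain. So at most three star leaves are exposed, together with $\Omega(\bar C)$ decoys. The trace is $O(1/\bar C)$.

The Fisher information about $\Gamma$ is at most $3/16+\bar C/\tau^2=O(1)$. Hence $\Gamma=1$ and $\Gamma=-1$ cannot be distinguished with error probability below a positive constant. The star's center has coefficient $\Gamma\lfloor M/8\rfloor/4$ in $V$, and all other coefficients are $O(M^{1/3})$. The worst-case expected regret is therefore of order $M$. ∎

On the same networks, Theorem 2 guarantees regret $O(M\bar C^{-1/3})$. At $\bar C=\lfloor M^{2/3}\rfloor$, Theorem 1 guarantees $O(M^{11/15})$.

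Erturk and Turkel expect homophily to make learning harder. Our upper bounds hold for arbitrary covariates, so homophily cannot push the regret above these rates. We have not determined the minimax regret inside the window $(1\pm\eta)\sqrt{kM}$, or for deployments with $D<k/\varphi$.
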